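\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\bN{\mathbb{N}}
\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\cS{\mathcal{S}}
\newcommand\cX{\mathcal{X}}
\newcommand\cD{\mathcal{D}}
\newcommand\one{\mathbf{1}}
\newcommand\lest{\le_{\mathrm{st}}}
\newcommand\bal{\mathrm{bal}}
\newcommand\e{\mathrm{e}}

\title{The Cost of Balance in Admission Control: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much can be lost by restricting admission control to balanced policies, which keep a quasi-reversible queueing system in product form. We prove that any stable policy with blocking probability $B$ can be replaced with a balanced policy whose queue lengths are stochastically smaller and whose blocking probability is at most $B+\sqrt{2B}$. This holds for monotone Whittle networks without routing, for order-independent queues with a concave rate function, and for loss networks whose phase-type holding times are new better than used in expectation. The bound does not depend on the number of classes, the rates, or the capacity constraints. For Whittle networks, the excess improves to $\sqrt{B(1-B)/(4\e)}$. Then we show that the order $\sqrt B$ is optimal, and that no vanishing bound survives hyperexponential holding times. Lastly, we show that the worst-case ratio of optimal to balanced throughput in overloaded Whittle networks is unbounded, and we determine it up to a doubly logarithmic factor.
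\end{abstract}

\section{Introduction}

In this paper, we bound the optimality gap of \emph{balanced} admission policies. When the vector of customer counts is $x$, such a policy admits a class-$i$ customer with probability $\Gamma(x+e_i)/\Gamma(x)$, for some non-increasing function $\Gamma$. Examples are the coordinate-convex policies of loss systems \cite{FG83,RT89} and the insensitive policies of Whittle networks \cite{BJP04,JM10}. Comte and Moyal \cite{CM} extended the notion to quasi-reversible systems, and showed that the resulting product form lends itself to linear programming and reinforcement learning. An optimal policy is usually not balanced. They computed this \emph{cost of balance} in two-class examples, and left its systematic study as an open problem, noting that the answer seems to depend strongly on the model.

The guarantees that we know of are tied to the shape of the capacity constraint. Static policies are within a constant factor of the optimum for a single pool of servers \cite{LR10,ES23}. The closest work is that of Aminian, Niazadeh and Nuti \cite{ANN}, who compare product-form policies for loss networks with a fluid relaxation. They obtain constant factors for matchings, knapsacks and a large class of matroids, and factors close to one for large capacities. For an arbitrary constraint on $n$ classes, their factor is of order $1/\sqrt n$, which is optimal for contention resolution schemes.

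Our first main result (Theorem~\ref{theo:main}) compares balanced policies directly with arbitrary policies, and involves no parameter of the model. If some policy rejects a fraction $B$ of the customers, then some balanced policy rejects a fraction $B+O(\sqrt B)$, and it does at least as well for every non-decreasing holding cost. The first policy may use the whole microstate, such as the order of the customers. The state space may be infinite. The result covers the processor-sharing queue and the redundancy system with abandonment studied in \cite{CM}. In a monotone Whittle network, balance never costs more than $15.2\%$ of the offered traffic.

Our second main result (Theorem~\ref{theo:tight}) is that the square root is necessary, even in loss networks with a single service rate. We also show that quasi-reversibility alone implies no such law. Lastly, we consider systems in which most customers must be rejected (Theorem~\ref{theo:overload}). There, balanced policies are not within any constant factor of the optimal throughput, but the factor is at most logarithmic.

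The proofs borrow several classical tools. For Whittle networks, we combine the stationary entropy balance of a Markov chain \cite{S76} with coordinatewise compression, as in discrete isoperimetry \cite{BL91}, carried out by isotonic regression \cite{BBBB}. For the non-reversible systems, we exponentiate a value function, in the spirit of the logarithmic transformation \cite{F78}, and apply the FKG inequality. The square root is analogous to the one in Cheeger's inequality \cite{LS88}. The lower bounds are reminiscent of Maxwell's demon \cite{HE14} and of hard instances for downward-closed prophet inequalities \cite{R16,RS26}.

\subsection{Overview}

Section~\ref{sec:model} recalls balanced policies and defines the three families of systems that we consider. The results are stated in Section~\ref{sec:results}. The upper bounds are proved in Section~\ref{sec:whittle} for Whittle networks and in Section~\ref{sec:oi} for the other two families. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} lists what remains open. Two technical lemmas are proved in the appendices.

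\subsection{Notation}

We write $\bN=\{0,1,\ldots\}$, $\llbracket a,b\rrbracket=\{a,\ldots,b\}$ and $u^+=\max(u,0)$. Logarithms are natural. The set $\bN^n$ is ordered coordinatewise, $e_i$ is the $i$-th unit vector, $\|x\|=\sum_ix_i$, $x!=\prod_ix_i!$ and $\lambda^x=\prod_i\lambda_i^{x_i}$. A \emph{Ferrers set} is a non-empty set $\cX\subseteq\bN^n$ that contains every $y\in\bN^n$ lying below one of its elements. We let $\cX_N=\{x\in\cX;\|x\|\le N\}$. For a distribution $\pi$ on $\cX$, we write $\pi(h)=\sum_x\pi(x)h(x)$. The relation $\pi'\lest\pi$ means that $\pi'(h)\le\pi(h)$ for all bounded non-decreasing $h$, and hence for all non-negative non-decreasing $h$.

\section{Balanced admission control}\label{sec:model}

\subsection{Queueing systems and policies}

We use the framework of \cite{CM}, with Poisson arrivals. A queueing system is a continuous-time Markov chain on a countable set $\cS$ of \emph{microstates}. The \emph{macrostate} $|s|\in\bN^n$ counts the customers of each class, and it ranges over a Ferrers set $\cX$. Class-$i$ customers arrive at rate $\lambda_i>0$, and $\Lambda=\sum_i\lambda_i$.

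A \emph{policy} is a map $\gamma:\cS\to[0,1]^n$. It admits a class-$i$ arrival in microstate $s$ with probability $\gamma_i(s)$, which must be zero if $|s|+e_i\notin\cX$. The policy is \emph{stable} if the controlled chain has a stationary distribution $\Pi_\gamma$. In the systems below, this chain is non-explosive and can always reach the empty state, so that $\Pi_\gamma$ is unique. We let $\pi_\gamma$ be the corresponding law of the macrostate, and we define the blocking probabilities
\[
B_i(\gamma)=1-\sum_{s\in\cS}\Pi_\gamma(s)\gamma_i(s),
\qquad
B(\gamma)=\sum_{i=1}^n\frac{\lambda_i}{\Lambda}B_i(\gamma).
\]

\subsection{Balanced policies}

All our systems are quasi-reversible in the sense of \cite{CM}. Let $\Pi$ be a stationary measure of the system that admits customers whenever possible, and let $\Pi(x)=\sum_{|s|=x}\Pi(s)\in(0,\infty)$ for $x\in\cX$. We call \emph{density} a function $f:\cX\to\bR_{\ge0}$ with $\sum_x\Pi(x)f(x)=1$, extended by zero outside $\cX$. We set
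\begin{equation}\label{eq:L}
L_i(f)=\sum_{x\in\cX}\Pi(x)\bigl(f(x)-f(x+e_i)\bigr)^+
=1-\sum_{x\in\cX}\Pi(x)\min\bigl(f(x),f(x+e_i)\bigr).
\end{equation}

A non-increasing density $\Gamma$ defines the \emph{balanced policy} $\partial\Gamma$, which admits class $i$ in macrostate $x$ with probability $\Gamma(x+e_i)/\Gamma(x)$, where $0/0=0$. By the main theorem of \cite[Section~3.3]{CM}, its stationary distribution is $s\mapsto\Pi(s)\Gamma(|s|)$. Therefore $\partial\Gamma$ is stable, and
\begin{equation}\label{eq:balanced}
\pi_{\partial\Gamma}=\Pi\Gamma,
\qquad
B_i(\partial\Gamma)=1-\sum_{x\in\cX}\Pi(x)\Gamma(x+e_i)=L_i(\Gamma).
\end{equation}
The following observation will take care of infinite state spaces.

\begin{lemma}\label{lem:compact}
Let $\pi$ be a distribution on $\cX$. The set of densities $f$ such that $\Pi f\lest\pi$ is compact for pointwise convergence, and each $L_i$ is continuous on this set.
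\end{lemma}

\begin{proof}
The distributions $\Pi f$ give mass at most $\pi(\cX\setminus\cX_N)$ to $\cX\setminus\cX_N$. They are thus tight, and both normalization and domination pass to the limit. The same estimate bounds the tail of the last series in \eqref{eq:L} uniformly in $f$.
\end{proof}

\subsection{Three families of systems}

In each family, the Ferrers set $\cX$ is arbitrary.

\paragraph*{Monotone Whittle networks.}
Here there is no internal routing, and $\cS=\cX$. If $x_i>0$, class-$i$ customers leave at total rate $\phi_i(x)=\Phi(x-e_i)/\Phi(x)$, where $\Phi:\cX\to\bR_{>0}$. Then $\Pi(x)=\Phi(x)\lambda^x$, and
\begin{equation}\label{eq:reversible}
\Pi(x+e_i)\phi_i(x+e_i)=\lambda_i\Pi(x),\qquad x+e_i\in\cX.
\end{equation}
The network is \emph{monotone} if $\phi_j(x)$ is non-increasing in $x_i$ whenever $i\ne j$; compare \cite{BP04}. In words, no class speeds up another one. Multi-class processor-sharing queues, loss networks with exponential holding times, and parallel queues sharing a buffer are all monotone.

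\paragraph*{Concave order-independent queues.}
In an order-independent (OI) queue \cite{BKK95}, the microstate is the word $s=s_1\cdots s_k$ of customer classes, oldest first, with $|s|\in\cX$. The rate function $\mu$ on $\cX$ is non-decreasing and vanishes only at the origin. Let $\Delta_i\mu(x)=\mu(x+e_i)-\mu(x)$. The customer in position $p$ leaves at rate $\Delta_{s_p}\mu(|s_1\cdots s_{p-1}|)$. We have
\begin{equation}\label{eq:oi}
\Pi(s)=\prod_{p=1}^k\frac{\lambda_{s_p}}{\mu(|s_1\cdots s_p|)},
\qquad\text{so that}\qquad
\mu(x)\Pi(x)=\sum_{i:x_i>0}\lambda_i\Pi(x-e_i).
\end{equation}
The queue is \emph{concave} if each $\Delta_i\mu$ is non-increasing on its domain. The redundancy model of \cite{G16} and its variant with abandonment \cite[Section~6]{CM} are concave. Indeed, there $\mu(x)$ is the total speed of the servers compatible with some customer present, plus a linear term $\sum_i\zeta_ix_i$ for abandonments.

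\paragraph*{NBUE loss networks.}
In a loss network, admitted customers stay for independent holding times. Those of class $i$ have a phase-type distribution with tail $\bar G_i$ and mean $m_i$, and the microstate counts the customers by class and phase. With $\rho_i=\lambda_im_i$, we have $\Pi(x)=\rho^x/x!$. The network is \emph{NBUE} (new better than used in expectation) if
\[
\int_t^\infty\bar G_i(u)\,du\le m_i\bar G_i(t),\qquad t\ge0,\ i\in\llbracket1,n\rrbracket.
\]
This includes exponential and Erlang distributions, and all those with an increasing hazard rate.

\section{The cost of balance}\label{sec:results}

\subsection{The square-root law}

\begin{theorem}\label{theo:main}
Consider a system in one of the three families above, a stable policy $\gamma$, and $B=B(\gamma)$. There exists a stable balanced policy $\gamma'$ such that $\pi_{\gamma'}\lest\pi_\gamma$ and the following holds.
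\begin{enumerate}
\item[(i)] In a monotone Whittle network,
\[
\sum_{i=1}^n\frac{\lambda_i}{\Lambda}\bigl(B_i(\gamma')-B_i(\gamma)\bigr)^+
\le\sqrt{\frac{B(1-B)}{4\e}}\le\frac1{4\sqrt\e}<0.152.
\]
\item[(ii)] In a concave OI queue or an NBUE loss network,
\[
B(\gamma')\le B+\sqrt{2B}.
\]
\end{enumerate}
\end{theorem}

For instance, suppose that some policy blocks $1\%$ of the calls in an exponential loss network. Then some balanced policy blocks less than $4.1\%$ of them. By \eqref{eq:balanced}, it keeps doing so if the holding-time distributions are changed without changing their means.

Now take admission rewards $r_i\in[0,r_{\max}]$ and a non-decreasing holding cost $h:\cX\to\bR_{\ge0}$. The gain of a stable policy is $G_\gamma=\sum_ir_i\lambda_i(1-B_i(\gamma))-\pi_\gamma(h)$.

\begin{corollary}\label{coro:gain}
For all such $r$ and $h$, the policy $\gamma'$ of Theorem~\ref{theo:main} satisfies $G_{\gamma'}\ge G_\gamma-r_{\max}\Lambda\delta$, where $\delta=\sqrt{B(1-B)/(4\e)}$ in case (i) and $\delta=B+\sqrt{2B}$ in case (ii).
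\end{corollary}

\begin{proof}
We have $\pi_{\gamma'}(h)\le\pi_\gamma(h)$, and the rewards decrease by at most $r_{\max}\sum_i\lambda_i(B_i(\gamma')-B_i(\gamma))^+$. In case (ii), this sum is at most $\Lambda B(\gamma')$.
\end{proof}

Case (i) contains the example of \cite[Section~5.3.3]{CM}. Case (ii) contains the case study of \cite[Section~6]{CM}, since a reward $r_i$ per service completion amounts to an admission reward $r_i$ together with the holding cost $h(x)=\sum_ir_i\zeta_ix_i$.

\subsection{Tightness}

When $\cS$ is finite, we let $B^*$ and $B^\bal$ be the smallest blocking probabilities among all policies and among balanced policies. History-dependent and randomized rules cannot do better than $B^*$ \cite[Chapter~8]{P94}.

\begin{theorem}\label{theo:tight}
Let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a loss network with a finite state space and unit-mean exponential holding times such that $B^*\le\varepsilon$ and $B^\bal\ge\sqrt\varepsilon/300$.
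\item[(ii)] There is a loss network with a finite state space and hyperexponential holding times such that $B^*\le\varepsilon$ and $B^\bal\ge1/50$.
\end{enumerate}
\end{theorem}

The network in (i) can be seen as a member of each of the three families; as an OI queue, it has $\mu(x)=\|x\|$. Within each family, the supremum of $B^\bal-B^*$ over the systems with $B^*\le\varepsilon$ is therefore $\Theta(\sqrt\varepsilon)$ as $\varepsilon\to0$. Part (ii) shows that the NBUE assumption cannot simply be dropped.

\subsection{Overloaded systems}

If $B^*$ is close to one, a multiplicative bound is more informative. Let $\alpha^*=1-B^*$, $\alpha^\bal=1-B^\bal$ and $\ell=\log(1/\alpha^*)$, assuming $\cX\ne\{0\}$.

\begin{theorem}\label{theo:overload}
As $\ell\to\infty$, uniformly over monotone Whittle networks with a finite state space,
\[
\frac{\alpha^*}{\alpha^\bal}\le\Bigl(\frac12+o(1)\Bigr)\frac{\ell}{\log\ell}.
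\]
Conversely, there is a sequence of loss networks with unit-mean exponential holding times along which $\ell\to\infty$ and
\[
\frac{\alpha^*}{\alpha^\bal}\ge\Bigl(\frac14-o(1)\Bigr)\frac{\ell}{(\log\ell)^2}.
\]
\end{theorem}

The order $\log n/\log\log n$ also appears in prophet inequalities with binary values \cite{R16,Z26}. Those results compare an online rule with an offline one, whereas both policies are online here.

\section{Whittle networks}\label{sec:whittle}

Throughout this section, the system is a monotone Whittle network. The density $f=\pi_\gamma/\Pi$ of a stable policy need not be monotone, so it need not define an admission policy. We first show that it can be made monotone without increasing any $L_i(f)$. Then we bound $L_i(f)$ in terms of the blocking probabilities of $\gamma$.

\subsection{Making a density monotone}

Let $w$ be a positive weight and $g$ a non-negative function on $\llbracket0,m\rrbracket$. Define
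\begin{equation}\label{eq:minmax}
T_wg(k)=\min_{0\le u\le k}\ \max_{k\le v\le m}\ \frac{\sum_{l=u}^vw(l)g(l)}{\sum_{l=u}^vw(l)},
\qquad
C(v)=\sum_{k=0}^vw(k)\bigl(T_wg(k)-g(k)\bigr).
\end{equation}
The function $T_wg$ is the weighted least-squares non-increasing fit to $g$. We use its classical description as the slope of a least concave majorant \cite[Chapter~1]{BBBB}: it is non-increasing, and
\begin{equation}\label{eq:majorant}
C(v)\ge0\text{ for all }v,\text{ with equality if }v=m\text{ or }T_wg(v)>T_wg(v+1).
\end{equation}
Both $g$ and $T_wg$ are extended by zero beyond $m$.

\begin{lemma}\label{lem:isotonic}
Let $g$ and $g'$ be non-negative functions on $\llbracket0,m\rrbracket$.
\begin{enumerate}
\item[(a)] $T_wg(k)-T_wg(k+1)\le(g(k)-g(k+1))^+$ for each $k\in\llbracket0,m\rrbracket$.
\item[(b)] $\sum_kw(k)(T_wg(k)-T_wg'(k))^+\le\sum_kw(k)(g(k)-g'(k))^+$.
\item[(c)] Let $w'$ be a positive weight on $\llbracket0,m'\rrbracket$, with $m'\le m$ and $w'/w$ non-decreasing. If $g$ vanishes beyond $m'$, then $T_wg\le T_{w'}g$.
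\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:isotonic}.
\end{proof}

\begin{proposition}\label{prop:compression}
For each density $f$, there is a non-increasing density $\Gamma$ such that $\Pi\Gamma\lest\Pi f$ and $L_j(\Gamma)\le L_j(f)$ for every class $j$.
\end{proposition}

\begin{proof}
\emph{Step 1: One direction.}
Assume that $\cX$ is finite and fix a class $i$. Partition $\cX$ into lines $\{x+ke_i;\,0\le k\le m\}$, with $x_i=0$. On each line, replace $g(k)=f(x+ke_i)$ with $T_wg(k)$, where $w(k)=\Pi(x+ke_i)$. Call the result $T_if$. By \eqref{eq:majorant} and summation by parts, $T_if$ is a density and $\Pi\,T_if\lest\Pi f$. Moreover, the mean of $\|x\|$ strictly decreases unless $T_if=f$.

Lemma~\ref{lem:isotonic}(a) gives $L_i(T_if)\le L_i(f)$. For $j\ne i$, let $g'(k)=f(x+ke_i+e_j)$, and let $w'(k)=\Pi(x+ke_i+e_j)$ where this is defined. By \eqref{eq:reversible},
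\[
\frac{w'(k)}{w(k)}=\frac{\lambda_j}{\phi_j(x+ke_i+e_j)},
\]
which is non-decreasing in $k$ because the network is monotone. Parts (c) and (b) of the lemma bound the contribution of the line to $L_j(T_if)$:
\[
\sum_kw\,(T_wg-T_{w'}g')^+\le\sum_kw\,(T_wg-T_wg')^+\le\sum_kw\,(g-g')^+.
\]
If $x+e_j\notin\cX$, this contribution is the mass of the line, which is unchanged. Hence $L_j(T_if)\le L_j(f)$.

\emph{Step 2: All directions.}
Still with $\cX$ finite, consider the densities $\Gamma$ such that $\Pi\Gamma\lest\Pi f$ and $L_j(\Gamma)\le L_j(f)$ for all $j$. They form a non-empty compact set, which each $T_i$ maps into itself. A minimizer of $\sum_x\|x\|\Pi(x)\Gamma(x)$ on this set is fixed by every $T_i$, so it is non-increasing.

\emph{Step 3: Infinite state spaces.}
Move to the origin the mass that $\Pi f$ gives to $\cX\setminus\cX_N$. This yields densities $f_N\to f$ with $\Pi f_N\lest\Pi f$. Apply Step~2 to $f_N$ on $\cX_N$, and pass to a convergent subsequence using Lemma~\ref{lem:compact}.
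\end{proof}

\subsection{An entropy inequality}

Fix a stable policy $\gamma$ and let $f=\pi_\gamma/\Pi$. Since all departure rates are positive, the support of $f$ is a Ferrers set. Let $(X,I)$ have law $\pi_\gamma(x)\lambda_i/\Lambda$, and set
\[
A=\gamma_I(X),\qquad R=\frac{f(X+e_I)}{f(X)}.
\]
A balanced policy would have $A=R$. In general, $R=0$ implies $A=0$, and we then read $(A-R)\log R$ as zero.

\begin{lemma}\label{lem:entropy}
We have $\bE(R\mid I=i)=\bE(A\mid I=i)=1-B_i(\gamma)$ for each $i$, and
\[
\bE\bigl((A-R)\log R\bigr)\ge0.
\]
\end{lemma}

\begin{proof}
The probability flow from $x$ to $x+e_i$ is $\pi_\gamma(x)\lambda_i\gamma_i(x)$. By \eqref{eq:reversible}, the reverse flow is $\lambda_i\Pi(x)f(x+e_i)$. The flows into and out of each finite set $\cX_N$ agree, and summing over $N$ gives $\bE R=\bE A\le1$. The total flow is thus finite, and we may sum the balance equations against any bounded function $g$:
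\[
\bE\bigl((A-R)(g(X+e_I)-g(X))\bigr)=0.
\]
Taking $g(x)=\min(x_i,k)$ and letting $k\to\infty$ proves the first claim.

Now let $g$ be $\log f$ clipped to $[-k,k]$. On $\{R>0\}$, its increment is $\theta_k\log R$, where $\theta_k\in[0,1]$ and $\theta_k\to1$. Also $(A-R)\log R\le1/\e$, because this quantity is non-positive if $R\ge1$ and at most $-R\log R$ otherwise. The second claim follows from Fatou's lemma applied to $1/\e-\theta_k(A-R)\log R$.
\end{proof}

Let $\gamma'=\partial\Gamma$, with $\Gamma$ given by Proposition~\ref{prop:compression}. Then $\pi_{\gamma'}\lest\pi_\gamma$, and
\begin{equation}\label{eq:excess}
B_i(\gamma')\le L_i(f)=\bE\bigl((1-R)^+\mid I=i\bigr)
=B_i(\gamma)+\bE\bigl((R-1)^+\mid I=i\bigr).
\end{equation}

\subsection{Proof of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{theo:main}(i)]
By \eqref{eq:excess}, it suffices to bound $\bE(R-1)^+$. We claim that, for $p\in(0,2]$,
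\begin{equation}\label{eq:pointwise}
(R-1)^++(A-R)\,\frac{p+\log R}{2p}
\le A\,\frac{p\e^p}{8}+(1-A)\,\frac{\e^{-p}}{2\e p}.
\end{equation}
This is clear if $R=0$. Otherwise both sides are affine in $A$, so we check the two endpoints.

If $A=1$, the left-hand side equals $|R-1|(p-u)/(2p)$, with $u=|\log R|$. It is non-positive unless $u\le p$. In that case, we conclude from $|R-1|\le u\e^p$ and $u(p-u)\le p^2/4$.

If $A=0$, it is the larger of $-R(p+\log R)/(2p)$ and $R(p-\log R)/(2p)-1$. Their maxima over $R$ are $\e^{-p}/(2\e p)$ and $\e^p/(2\e p)-1$. The second is at most the first, since $\sinh p\le\e p$ for $p\le2$.

Taking expectations in \eqref{eq:pointwise} and using Lemma~\ref{lem:entropy}, we obtain
\[
\bE(R-1)^+\le\frac{(1-B)v}{8}+\frac{B}{2\e v},
\qquad\text{for each }v=p\e^p\in(0,2\e^2].
\]
If $0<B\le4\e(1-B)$, the choice $v=2\sqrt{B/(\e(1-B))}\le4$ gives $\sqrt{B(1-B)/(4\e)}$. If $B=0$, let $v\to0$. If $B>4\e(1-B)$, the bound follows from $\bE(R-1)^+\le\bE R=1-B$.
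\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{theo:overload}]
Let $\gamma$ be optimal, $U=\min(1,R)$ and $z=\bE U>0$. By \eqref{eq:excess}, $\alpha^\bal\ge z$. For each $c>1$,
\[
(R-A)\log(cR)\ge2(R-c)^+\log c+U\log U-cU/\e.
\]
Indeed, the left-hand side is at least $R\log R$ if $R\le1/c$. It is at least $-\log(cR)\ge-cR/\e$ if $1/c\le R\le1$, and at least $(R-1)\log(cR)$ if $R\ge1$. Its expectation is non-positive by Lemma~\ref{lem:entropy}. Jensen's inequality then gives
\[
2\,\bE(R-c)^+\log c\le z\log(1/z)+cz/\e.
\]
Also $\alpha^*=\bE R\le cz+\bE(R-c)^+$. Let $\varrho=\alpha^*/z$. Since $\log(1/z)=\ell+\log\varrho\le\ell+\varrho$, we get
\[
\varrho\le c+\frac{\ell+\varrho+c/\e}{2\log c}.
\]
With $c=\ell/(\log\ell)^2$, this yields $\varrho\le(\frac12+o(1))\,\ell/\log\ell$.
\end{proof}

\section{Order-independent queues and loss networks}\label{sec:oi}

In these systems, the macrostate process is not Markov in general, and the proof of Lemma~\ref{lem:entropy} breaks down. We use instead the fact that a customer is never affected by later arrivals, so that its departure time can be drawn upon admission. We build a balance function from the value function of a controller who knows the departure times of the customers present.

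\subsection{Profiles}

Fix $N\ge1$. Given customers $c$ with classes $i_c$ and residual sojourn times $b_c>0$, their \emph{profile} is the function
\[
\omega(t)=\sum_ce_{i_c}\one[b_c>t],\qquad t\ge0.
\]
Let $\Omega$ be the set of profiles with $\omega(0)\in\cX_N$, ordered pointwise. We write $0$ for the empty profile, $b_{\max}(\omega)$ for the emptying time, and $\omega_t=\omega(t+\cdot)$ for the shifted profile. Functions on $\Omega$ are taken measurable. We say that $g$ has \emph{derivative} $\dot g$ if $g(\omega_t)=g(\omega)+\int_0^t\dot g(\omega_u)\,du$ for all $\omega$ and $t$.

Class $i$ is \emph{admissible} at $\omega$ if $\omega(0)+e_i\in\cX_N$. A class-$i$ customer admitted at $\omega$ has a sojourn time $b$ with tail
\[
H_i(\omega,t)=\bP(b>t)=
\begin{cases}
\exp\bigl(-\int_0^t\Delta_i\mu(\omega(u))\,du\bigr)&\text{in an OI queue},\\
\bar G_i(t)&\text{in a loss network}.
\end{cases}
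\]
By concavity, $H_i$ is non-decreasing in $\omega$. We let $K_ig(\omega)=\bE\,g(\omega+e_i\one_{[0,b)})$ if $i$ is admissible, and $K_ig(\omega)=0$ otherwise. The next lemma turns monotone functions of the profile into balance functions.

\begin{lemma}\label{lem:profile}
Consider a concave OI queue or an NBUE loss network. There is a finite measure $M$ on $\Omega$, under which $b_{\max}$ is integrable, such that the following holds for every bounded non-increasing $F\ge0$ with $\int F\,dM=1$.
\begin{enumerate}
\item[(a)] The law of $\omega(0)$ under $F\,dM$ is $\Pi\Gamma$, for a non-increasing density $\Gamma$ supported in $\cX_N$.
\item[(b)] $\Lambda B(\partial\Gamma)\le\sum_i\lambda_i\int(F-K_iF)\,dM$.
\item[(c)] If $F$ has a bounded derivative, then $\int\dot F\,dM\le\sum_i\lambda_i\int(F-K_iF)\,dM$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:profile}.
\end{proof}

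\subsection{From a value function to a balance function}

\begin{proof}[Proof of Theorem~\ref{theo:main}(ii)]
Fix $N\ge1$, $\tau>0$, a discount rate $\eta>0$, and a bounded non-decreasing function $h:\cX\to\bR_{\ge0}$. We write $h(\omega)$ for $h(\omega(0))$, and let
\[
\varepsilon_N=B+\pi_\gamma(\cX\setminus\cX_{N-1}).
\]

\emph{Step 1: The value function.}
Charge one unit per rejection and $h$ per unit of time. The corresponding optimality equation on $\Omega$ is
\begin{equation}\label{eq:bellman}
V(\omega)=\int_0^\infty\e^{-(\Lambda+\eta)t}\Bigl(h(\omega_t)+\sum_i\lambda_iV_i(\omega_t)\Bigr)dt,
\end{equation}
where $V_i=\min(V+1,K_iV)$ if $i$ is admissible, and $V_i=V+1$ otherwise. The right-hand side is a contraction on bounded functions, with factor $\Lambda/(\Lambda+\eta)$. It preserves non-negative non-decreasing functions, because a larger profile has fewer admissible classes and stochastically longer sojourn times. Hence \eqref{eq:bellman} has a bounded, non-negative and non-decreasing solution $V$.

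In particular, $d_i=V_i-V$ takes values in $[0,1]$. Writing \eqref{eq:bellman} at $\omega_t$ shows that $V$ has the bounded derivative
\begin{equation}\label{eq:hjb}
\dot V=\eta V-h-\sum_i\lambda_id_i.
\end{equation}
Integrating up to the emptying time gives
\begin{equation}\label{eq:growth}
V(\omega)\le V(0)+(\sup h+\Lambda)\,b_{\max}(\omega).
\end{equation}

\emph{Step 2: Comparison with $\gamma$.}
Run the system under $\gamma$ from the empty state. In an OI queue, give each customer an independent unit-mean exponential amount of work, processed at that customer's departure rate. In a loss network, draw the phase trajectory of each customer upon arrival. Run a copy of the system with the same arrivals and the same random marks. The copy admits a customer if and only if the original system admits it while holding fewer than $N$ customers.

Since $H_i$ is non-decreasing in $\omega$, induction over arrivals shows that the profile of the copy stays below that of the original system. In particular, it stays in $\Omega$. Each decision is independent of the mark of the arriving customer and of future arrivals. Iterating \eqref{eq:bellman} over the arrival times therefore shows that $V(0)$ is at most the expected discounted cost of the copy. The ergodic theorem for the original system yields
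\begin{equation}\label{eq:abel}
\limsup_{\eta\to0}\eta V(0)\le\pi_\gamma(h)+\Lambda\varepsilon_N.
\end{equation}

\emph{Step 3: Exponentiating $V$.}
Let $\beta=1+\tau$ and
\[
F=\frac{\e^{-\beta V}}{\int\e^{-\beta V}dM}.
\]
This function is non-increasing. Let $\Gamma$ be given by Lemma~\ref{lem:profile}, and write $\bE_F$ for the expectation under $F\,dM$. Define
\[
y_i=1-\frac{K_iF}{F}\in[0,1],\qquad\bar y=\sum_i\frac{\lambda_i}{\Lambda}\,\bE_Fy_i.
\]
Since $\dot F=-\beta F\dot V$, parts (b) and (c) of the lemma read
\begin{equation}\label{eq:ybar}
B(\partial\Gamma)\le\bar y,\qquad\bE_F\dot V\ge-\Lambda\bar y/\beta.
\end{equation}

We claim that $d_i\ge y_i-\tau^2/(2\beta)$. This is clear where $d_i=1$. Elsewhere, $i$ is admissible and $d_i=K_iV-V$. Jensen's inequality then gives $1-y_i\ge\e^{-\beta d_i}$, so that
\[
\beta d_i\ge-\log(1-y_i)\ge y_i+\frac{y_i^2}2\ge\beta y_i-\frac{\tau^2}2.
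\]
Integrating \eqref{eq:hjb} and using this claim with \eqref{eq:ybar}, we obtain
\begin{equation}\label{eq:key}
\eta\,\bE_FV\ge\bE_Fh+\Lambda\Bigl(\bar y-\frac{\bar y}{\beta}-\frac{\tau^2}{2\beta}\Bigr)
\ge(\Pi\Gamma)(h)+\Lambda\,\frac{\tau B(\partial\Gamma)-\tau^2/2}{1+\tau}.
\end{equation}

As $F$ is a decreasing function of $V$, we have $\bE_FV\le\int V\,dM/M(\Omega)$. By \eqref{eq:growth}, this is at most $V(0)$ plus a constant that does not depend on $\eta$. Hence the bound \eqref{eq:abel} also holds for $\eta\,\bE_FV$.

\emph{Step 4: One policy for all holding costs.}
Let $\cD_N$ be the compact convex set of non-increasing densities supported in $\cX_N$, and let
\[
J(\Gamma,h)=(\Pi\Gamma)(h)-\pi_\gamma(h)+\Lambda\,\frac{\tau B(\partial\Gamma)-\tau^2/2}{1+\tau}.
\]
Letting $\eta\to0$ in \eqref{eq:key} gives $\min_{\Gamma\in\cD_N}J(\Gamma,h)\le\Lambda\varepsilon_N$ for each $h$. By \eqref{eq:balanced}, $J$ is affine in each argument and continuous in $\Gamma$. The minimax theorem \cite{F53} thus provides a single $\Gamma_N\in\cD_N$ with $J(\Gamma_N,h)\le\Lambda\varepsilon_N$ for all bounded, non-negative and non-decreasing $h$.

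Multiplying $h$ by large constants shows that $\Pi\Gamma_N\lest\pi_\gamma$. Taking $h=0$ shows that
\[
B(\partial\Gamma_N)\le\varepsilon_N+\frac{\varepsilon_N}{\tau}+\frac\tau2.
\]
Choose $\tau=\sqrt{2\varepsilon_N+1/N}$, so that the right-hand side is at most $\varepsilon_N+\tau$. Since $\varepsilon_N\to B$, Lemma~\ref{lem:compact} concludes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We use two properties of a loss network under a balanced policy. Let $X$ have law $\Pi\Gamma$. First, \eqref{eq:balanced} gives
\begin{equation}\label{eq:little}
\rho_i-\bE X_i=\rho_iB_i(\partial\Gamma).
\end{equation}
Second, conditionally on some coordinates of $X$, the other coordinates have a non-increasing density with respect to independent Poisson variables of means $\rho_i$. By Harris's inequality they are stochastically dominated by such variables, and by Strassen's theorem they can be coupled below them.

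\subsection{Small blocking probabilities}

In the network below, feasibility requires that some set of \emph{primary} classes be less busy than average. Random fluctuations provide such a set at all times, but this set keeps changing. Feasibility also requires the set to be recorded, by keeping a matching group of \emph{secondary} classes mostly empty. A dynamic policy can update this record cheaply. A balanced policy must either block many secondary customers or force a fluctuation in the primary classes.

\begin{proof}[Proof of Theorem~\ref{theo:tight}]
Fix integers $\nu\ge1$ and $W\ge36$. All asymptotics are as $d\to\infty$.

\emph{Step 1: The network.}
There are $d$ primary classes with arrival rate $\nu$, and $Wd$ secondary classes with arrival rate $1$. Holding times are exponential with mean $1$. We write the macrostate as $(y,z)\in\bN^d\times\bN^{Wd}$.

To each $S\subseteq\llbracket1,d\rrbracket$, we assign a set $D_S$ of $36d$ secondary classes. Say that $z$ \emph{allows} $S$ if at most $12d$ classes of $D_S$ are non-empty in $z$. Say that $z$ is \emph{dense} if at least half of the secondary classes are non-empty.

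The sets $D_S$ can be chosen so that each dense $z$ allows fewer than $W$ sets. To see this, draw them independently and uniformly. By Hoeffding's inequality for sampling without replacement \cite{H63}, a given dense $z$ allows a given $S$ with probability at most $\exp(-2\cdot36d/6^2)=\e^{-2d}$. A union bound over the supports of $z$ and the families of $W$ sets bounds the failure probability by $2^{Wd}(2^d\e^{-2d})^W<1$.

Let $\cX$ be the set of $(y,z)$ such that $\|y\|+\|z\|\le3(\nu+W)d$ and
\begin{equation}\label{eq:feasible}
\sum_{i\in S}(\nu-y_i)\ge\frac{d\sqrt\nu}{21}\quad\text{for some $S$ allowed by $z$}.
\end{equation}
This is a finite Ferrers set.

\emph{Step 2: A dynamic rule.}
Consider an auxiliary system $(Y(t),Z(t))$ with no capacity constraint, started from independent Poisson variables with means $\nu$ and $1$. At each integer time $k$, it sets $S_k=\{i;\,Y_i(k)\le\nu\}$, and it rejects the classes in $D_{S_k}$ during $[k,k+2]$. It admits all other customers. We claim that its state lies in $\cX$ throughout $[k+1,k+2]$ with probability $1-o(1)$, uniformly in $k$.

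The $Y_i$ are independent stationary $M/M/\infty$ queues. The process
\[
\e^t\sum_{i\in S_k}\bigl(\nu-Y_i(k+t)\bigr),\qquad0\le t\le2,
\]
is thus a sum of $d$ independent copies of a square-integrable martingale. By Stirling's bound, the mean of each copy is
\[
\bE\bigl(\nu-Y_1(k)\bigr)^+=\frac{\nu^{\nu+1}\e^{-\nu}}{\nu!}\ge\frac{\sqrt\nu}{\e}.
\]
Since $\e^3<21$, Doob's inequality shows that, with probability $1-o(1)$, the inequality in \eqref{eq:feasible} holds for $S_k$ throughout $[k,k+2]$.

A class in $D_{S_k}$ can be non-empty during $[k+1,k+2]$ only if a customer of that class, present initially or arrived by time $k$, has a holding time reaching beyond $k+1$. These events are independent of each other and of $S_k$. Their probability is $1-\exp(-1/\e)<1/3$. With probability $1-o(1)$, the set $S_k$ is therefore allowed throughout $[k+1,k+2]$. Lastly, the largest population during this interval is dominated by a Poisson variable of mean $2(\nu+W)d$. This proves the claim, with a margin of order $d$ in all three constraints.

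Let the real system admit a customer when the auxiliary system does and $\cX$ permits it. The controller can maintain the auxiliary system by simulating the customers that are absent from the real one. The real customers form a subset of the auxiliary ones, so an additional rejection occurs only when the auxiliary state falls outside $\cX$. By the claim and the Cauchy--Schwarz inequality, such rejections have rate $o(d)$. Hence
\begin{equation}\label{eq:dynamic}
\Lambda B^*\le72d+o(d).
\end{equation}

\emph{Step 3: Balanced policies.}
Now let $(Y,Z)$ be stationary under any balanced policy, with blocking probabilities $B_i$. Let $p=\bP(Z\text{ is dense})$. Given $Z=z$, couple $Y$ below a vector $\bar Y$ of independent Poisson variables of mean $\nu$. By \eqref{eq:feasible},
\[
\|\bar Y\|-\|Y\|\ge\frac{d\sqrt\nu}{21}-\max_{S\text{ allowed by }z}\ \sum_{i\in S}(\nu-\bar Y_i).
\]
If $z$ is dense, the maximum runs over fewer than $W$ centered variables of variance at most $d\nu$. Its mean is then at most $\sqrt{Wd\nu}=o(d)$. If $z$ is not dense, the left-hand side is still non-negative.

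Similarly, couple $Z$ below a vector $\bar Z$ of independent Poisson variables of mean $1$. With probability $1-o(1)$, $\bar Z$ has at least $0.6\,Wd$ non-empty classes. If moreover $Z$ is not dense, then $\|\bar Z\|-\|Z\|\ge Wd/10$. By \eqref{eq:little}, uniformly over balanced policies,
\begin{equation}\label{eq:deficit}
\sum_{i\text{ primary}}\nu B_i\ge p\,\frac{d\sqrt\nu}{21}-o(d),
\qquad
\sum_{j\text{ secondary}}B_j\ge(1-p)\,\frac{Wd}{10}-o(d).
\end{equation}

\emph{Step 4: Proof of (i).}
Take $\nu=W=\lceil37/\varepsilon\rceil\le38/\varepsilon$, so that $\Lambda=2\nu d$. By \eqref{eq:dynamic} and \eqref{eq:deficit},
\[
B^*\le\frac{36}{\nu}+o(1),\qquad B^\bal\ge\frac1{42\sqrt\nu}-o(1).
\]
Since $42\sqrt{38}<300$, any large enough $d$ will do.

\emph{Step 5: Proof of (ii).}
Take $\nu=1$ and $W=\lceil37/\varepsilon\rceil$, with $\cX$ as in Step~1. Add to each primary class a Poisson stream of rate $W-1$ of short customers, whose holding times are exponential with mean $1/(Wd^2)$. Each primary class now has arrival rate $W$, hyperexponential holding times, and a load in $[1,1+d^{-2}]$. Thus $\Lambda=2Wd$.

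In Step~2, define $S_k$ from the long customers only. The short customers of the auxiliary system form an $M/M/\infty$ queue, started in stationarity, with load at most $1/d$ and arrival rate at most $Wd$. The probability that it exceeds two customers during a unit interval is $O(W/d)$. Given the margins in Step~2, \eqref{eq:dynamic} still holds, and $B^*\le36/W+o(1)$.

Balanced policies depend on the holding times only through the loads. Step~3 therefore applies with $\bar Y_i$ of mean $1+O(d^{-2})$, and \eqref{eq:deficit} still holds. It gives
\[
\Lambda B^\bal\ge Wd\,\min_{p\in[0,1]}\Bigl(\frac p{21}+\frac{1-p}{10}\Bigr)-o(d),
\]
that is, $B^\bal\ge1/42-o(1)$.
\end{proof}

\subsection{Overload}

\begin{proof}[Proof of the lower bound in Theorem~\ref{theo:overload}]
Consider a rooted tree of depth $m\ge2$ in which each internal node has $m^2$ children. The classes are the nodes other than the root. Each has arrival rate $1/m$ and unit-mean exponential holding times. Let $\cX$ be the set of $0$--$1$ vectors whose support lies on a path from the root to a leaf.

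Take a balanced policy, with stationary law $\pi$, and condition on the deepest occupied node $v$. Let $u$ be a proper ancestor of $v$, other than the root. Removing a customer from $u$ does not change $v$, and $\pi(x)\le\pi(x-e_u)/m$ if $x_u=1$. So $u$ is occupied with conditional probability at most $1/m$. The throughput equals the mean number of customers, and is therefore less than $2$.

Now consider the following rule. Start at the root with an empty system. Admit the first arrival at a child of the current node, move to that child, and repeat. Upon reaching a leaf, reject everyone until the system is empty, and start again. Each cycle admits $m$ customers. The descent takes mean time $1$, and emptying takes mean time at most $\sum_{k=1}^m1/k\le1+\log m$. Hence
\[
\frac m{2+\log m}\le\Lambda\alpha^*\le m,
\qquad
\frac{\alpha^*}{\alpha^\bal}\ge\frac m{2(2+\log m)}.
\]
Since $m^{2m-1}\le\Lambda\le2m^{2m-1}$, we have $\ell\sim2m\log m$, and so $\ell/(\log\ell)^2\sim2m/\log m$.
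\end{proof}

\section{Conclusion}\label{sec:conclusion}

In this paper, we have shown that the worst-case cost of balance is of the order of the square root of the optimal blocking probability, in three broad families of quasi-reversible systems. The bound is uniform in the size and the parameters of the system, and it entails no increase in holding costs.

Several questions remain open. We do not know the best constants in Theorem~\ref{theo:main}, and the two bounds of Theorem~\ref{theo:overload} differ by a factor of order $\log\ell$. Theorem~\ref{theo:tight}(ii) rules out an extension to arbitrary internal routing, but a suitable ageing condition might cover more networks. Lastly, our hard instances have many classes and intricate constraints, so that better bounds may hold when there are few linear capacity constraints.

\appendix

\section{Proof of Lemma~\ref{lem:isotonic}}\label{app:isotonic}

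Write $T=T_w$ and $C(-1)=0$.

\emph{(a)} We may assume that $Tg(k)>Tg(k+1)$, so that $C(k)=0$. Then $C(k-1)\ge0$ gives $Tg(k)\le g(k)$. If $k<m$, then $C(k+1)\ge0$ gives $Tg(k+1)\ge g(k+1)$. If $k=m$, both of these values are zero.

\emph{(b)} By \eqref{eq:minmax}, $T$ preserves the pointwise order. Hence $(Tg-Tg')^+\le T(\max(g,g'))-Tg'$. Sum against $w$, and use that $T$ preserves weighted sums.

\emph{(c)} By \eqref{eq:minmax}, $Tg$ vanishes beyond $m'$. Fix $k$ with $Tg(k)>0$, and let $v\le m'$ be the last index such that $Tg(v)=Tg(k)$. Then $C(v)=0$, so that
\[
\sum_{l=u}^vw(l)\bigl(g(l)-Tg(l)\bigr)=C(u-1)\ge0,\qquad0\le u\le v.
\]
Since $w'/w$ is positive and non-decreasing, summation by parts shows that these sums remain non-negative with $w'$ in place of $w$. Moreover $Tg\ge Tg(k)$ on $\llbracket0,v\rrbracket$. For each $u\le k$, the $w'$-average of $g$ over $\llbracket u,v\rrbracket$ is thus at least $Tg(k)$. By \eqref{eq:minmax}, $T_{w'}g(k)\ge Tg(k)$. \qed

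\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

\emph{Step 1: The measure.}
For $x\in\cX_N$, label the customers $c=1,\ldots,\|x\|$, with $x_i$ of them in class $i$. Let $M_x$ be the image in $\Omega$ of the measure on residual times $b\in(0,\infty)^{\|x\|}$ with density
\[
\frac{\lambda^x}{x!}\exp\Bigl(-\int_0^\infty\mu(\omega(t))\,dt\Bigr)\quad\text{(OI queue)},
\qquad
\frac{\lambda^x}{x!}\prod_c\bar G_{i_c}(b_c)\quad\text{(loss network)}.
\]
Let $M=\sum_{x\in\cX_N}M_x$. In both cases, adding a class-$i$ customer with residual time $b_0$ multiplies the density by
\begin{equation}\label{eq:add}
\frac{\lambda_i}{x_i+1}\,H_i(\omega,b_0).
\end{equation}

The mass of $M_x$ is $\Pi(x)$. This is immediate for a loss network. For an OI queue, sort the customers by decreasing residual time and read off their classes as a word $s$. Integrating over the gaps between consecutive residual times gives $\prod_p1/\mu(|s_1\cdots s_p|)$. Each word arises from $x!$ orderings, and we recover \eqref{eq:oi}. These computations also show that $b_{\max}$ is integrable.

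Write $\bE_x$ for the expectation under $M_x/\Pi(x)$. The density in (a) is then $\Gamma(x)=\bE_xF$ for $x\in\cX_N$.

\emph{Step 2: Proof of (a).}
Let $x+e_i\in\cX_N$, and define $\sigma_i(\omega)=\int_0^\infty H_i(\omega,t)\,dt$. Deleting a customer can only increase $F$, so \eqref{eq:add} gives
\[
\Gamma(x+e_i)\le\frac{\bE_x(F\sigma_i)}{\bE_x\sigma_i}.
\]
In a loss network, $\sigma_i$ is constant and the right-hand side equals $\Gamma(x)$.

In an OI queue, $\sigma_i$ is non-decreasing in $b$ and at most $b_{\max}+1/\mu(e_i)$. Concavity implies that the set function $P\mapsto\mu(\sum_{c\in P}e_{i_c})$ is submodular. Apply this to the sets $\{c;\,b_c>t\}$ and $\{c;\,b'_c>t\}$, and integrate over $t$. We find that the density $\psi$ of $b$ satisfies
\[
\psi(b\vee b')\,\psi(b\wedge b')\ge\psi(b)\,\psi(b').
\]
Under such a density, non-decreasing functions are non-negatively correlated, by the FKG inequality in the form of \cite{KR80}. Hence $\bE_x(F\sigma_i)\le\bE_xF\cdot\bE_x\sigma_i$, and $\Gamma(x+e_i)\le\Gamma(x)$.

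\emph{Step 3: Proof of (b).}
In an OI queue, let $\kappa(\omega)=\mu(\omega(0))$. In a loss network, let $\kappa(\omega)$ be the sum over the customers of the hazard rates $-\bar G_{i_c}'(b_c)/\bar G_{i_c}(b_c)$. Phase-type hazard rates are bounded and continuous, so $\kappa$ is bounded on $\Omega$. We claim that
\begin{equation}\label{eq:arrival}
\sum_i\lambda_i\int K_iF\,dM=\int\kappa F\,dM.
\end{equation}
The sojourn time of a new customer has density $H_i(\omega,b_0)$ times its hazard rate at $b_0$. By \eqref{eq:add} and the symmetry between the $x_i+1$ customers of class $i$, the term $\lambda_i\int K_iF\,dM_x$ is the integral under $M_{x+e_i}$ of $F$ times the sum of the hazard rates of these customers. Summing over $x$ and $i$ proves \eqref{eq:arrival} for a loss network. In an OI queue, the hazard rate of customer $c$ is $\Delta_{i_c}\mu$, evaluated at the macrostate of the customers with a larger residual time. The sum over all customers telescopes to $\mu(\omega(0))$, which proves \eqref{eq:arrival} again.

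In an OI queue, \eqref{eq:arrival} and \eqref{eq:oi} give
\[
\sum_i\lambda_i\int K_iF\,dM=\sum_x\mu(x)\Pi(x)\Gamma(x)=\sum_i\lambda_i\sum_x\Pi(x)\Gamma(x+e_i).
\]
By \eqref{eq:balanced}, (b) holds with equality. In a loss network, let $\tilde b$ be an independent variable with density $\bar G_i/m_i$. The NBUE property says that $\tilde b$ is stochastically smaller than a class-$i$ holding time. As $F$ is non-increasing, for $x+e_i\in\cX_N$ we get
\[
\Gamma(x+e_i)=\bE_x\,\bE\,F(\omega+e_i\one_{[0,\tilde b)})\ge\bE_xK_iF,
\]
and (b) follows from \eqref{eq:balanced}.

\emph{Step 4: Proof of (c).}
Split the customers according to whether their residual time exceeds $t$, and integrate out those for which it does not. For every bounded $g$, this gives
\[
\int g(\omega_t)\,M(d\omega)=\int g\,\xi_t\,dM,
\]
where $\xi_t(\omega)$ is a sum over the macrostates $z$ of the departed customers, with $\omega(0)+z\in\cX_N$. The term $z=0$ equals $\e^{-\mu(\omega(0))t}$ in an OI queue, and $\prod_c\bar G_{i_c}(b_c+t)/\bar G_{i_c}(b_c)$ in a loss network. Each admissible class $i$ contributes $\lambda_it+O(t^2)$ through $z=e_i$. The remaining terms are $O(t^2)$, uniformly in $\omega$. Hence
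\[
\frac{\xi_t-1}{t}\ \longrightarrow\ \sum_{i\text{ admissible}}\lambda_i-\kappa
\qquad\text{as }t\to0,
\]
pointwise and boundedly. By the definition of $\dot F$,
\[
\int F\,(\xi_t-1)\,dM=\int_0^t\int\dot F\,\xi_u\,dM\,du.
\]
Dividing by $t$ and letting $t\to0$ gives $\int\dot F\,dM\le\int(\Lambda-\kappa)F\,dM$. Together with \eqref{eq:arrival}, this is (c). \qed

\end{document}
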